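# The Cost of Many Early-Decoding Deadlines in Gaussian Broadcast Channels with Nested Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early decoding lets a receiver with a high signal-to-noise ratio (SNR) recover a message from a prefix of the codeword. We determine what is lost when one codeword must serve many such receivers. A common message is sent to $K+1$ users whose equally spaced deadlines cover a fixed fraction of the blocklength $n$. Each user has its own error constraint, the power constraint holds at every deadline, and the SNRs give all users the same single-user normal approximation. If $\log n\ll K\ll n^{1/3}$, the loss in message length is linear in $K$ with an explicit constant, and composite shell codes are asymptotically optimal. They cease to be optimal when $K$ is of order $n^{1/3}$. For larger $K$, including a deadline at every symbol, the loss saturates at a positive multiple of $n^{1/3}$. In the last two regimes a variational formula gives the exact leading constant. We evaluate the saturation constant in the high-SNR limit, where it differs under average and maximal error probability.

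## I. Introduction

Receivers of a low-latency service differ both in channel quality and in how long they can wait. For one receiver on a Gaussian channel, the largest message length is known through the third-order term $\frac12\log n$, and it is attained by codewords on the power sphere, called shell codes [2], [3]. To first order, a stronger receiver can decode early [4], and the prefixes of one code can be simultaneously capacity-achieving [5].

Lin, Lin, Chen, Mross and Jorswieck [1] analyzed early decoding (ED) at finite blocklength. They used i.i.d. Gaussian codewords because truncation destroys the shell property [1, Remark 1]. Mross, Lin and Jorswieck [6] recovered the shell dispersion with *composite shell codes*, which concatenate one shell per deadline. Yavas, Kostina and Effros [7] had used such concatenations for random access, retaining the term $\frac12\log n$. These analyses bound an output density ratio as in [9] and lose a constant per shell. They assume a fixed number of deadlines, and [6, Remark 1] explicitly excludes a number that grows with $n$. Energy constraints at many time instants have also been studied with a single decoding time [10], [11].

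We ask whether the cost per deadline is real, and what happens when every symbol is a deadline. We are not aware of an earlier converse showing that the loss must grow with the number of deadlines. For the model of Section II, in which the deadlines span $w$ symbols, our contributions are the following.

- For $\log n\ll K\ll n^{1/3}$, each earlier deadline costs a user with SNR $s$
$$d(s)=\log\frac{1+s}{\sqrt{1+2s}}-\frac{s^2}{2(1+s)^2}\tag{1}$$
nats, to leading order. No code avoids this cost.
- For $K$ of order $n^{1/3}$, we characterize the leading term of the loss. Codes that carry a fluctuating energy reserve across deadlines strictly outperform composite shell codes.
- For $K\gg n^{1/3}$, the loss is $(L+o(1))w^{1/3}$ with $0<L<\infty$. Thus the shell dispersion is attainable at every deadline, but the single-user third-order term is not.
- As the SNR grows, $L$ tends to $1.124\ldots$ under average error and to $1.948\ldots$ under maximal error.

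Several ideas are borrowed. The link between rate loss and output relative entropy is central in [12]. The reserve process behind the first high-SNR constant is the Ferrari–Spohn diffusion [13]. The differential equation that balances early against late users has a counterpart for branching random walks [14].

Section II gives the model and preliminaries. Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

*Notation:* Logarithms are natural, and $x^k=(x_1,\dots,x_k)$. We put $\mathsf C(s)=\frac12\log(1+s)$, $\mathsf V(s)=\frac{s(2+s)}{2(1+s)^2}$ and $r=r(s)=\frac{s}{1+s}$, so that $d(s)=-\frac12[r^2+\log(1-r^2)]$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$. The standard Gaussian law on $\mathbb R^N$ is $\gamma_N$, and $D(\cdot\|\cdot)$ is relative entropy. The letter $c$ denotes positive constants independent of $n$.

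## II. System Model and Preliminaries

### A. System Model

User $j\in\{0,\dots,K\}$ has deadline $n_j=n_0+jm$. We write $n=n_K$ and $w=Km$. With the input normalized to unit power, user $j$ observes
$$Y_{j,i}=\sqrt{s_j}\,X_i+Z_{j,i},\qquad 1\le i\le n_j,$$
where the noise is i.i.d. $\mathcal N(0,1)$. A code consists of

- a set of $M$ equiprobable messages, common to all users;
- one codeword $x^n$ per message, satisfying
$$\|x^{n_j}\|^2\le n_j,\qquad j=0,\dots,K;\tag{2}$$
- one decoder per user.

Under the *average* criterion, each user's error probability, averaged over messages, is at most $\epsilon$. Under the *maximal* criterion, this bound holds for each user and each message. Let $M^*$ be the largest code size under the chosen criterion.

Fix $\epsilon\in(0,1)$ and the last user's SNR $s_*>0$, and let $B=n\mathsf C(s_*)-\sqrt{n\mathsf V(s_*)}\,Q^{-1}(\epsilon)$. Call a pair $(k,s)$ *matched* if
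$$k\mathsf C(s)-\sqrt{k\mathsf V(s)}\,Q^{-1}(\epsilon)=B .$$
We assume that every $(n_j,s_j)$ is matched. Any one user alone could then receive $B+O(\log n)$ nats [2]. The *ED penalty* is
$$\Delta=B-\log M^* .$$

Throughout, $n\to\infty$, $n_0/n\to a\in(0,1)$ and $K/\log n\to\infty$. Then $\max_j|s_j-s(j/K)|\to0$, where $s(u)$ solves
$$\big(a+(1-a)u\big)\,\mathsf C(s(u))=\mathsf C(s_*),\qquad 0\le u\le1 .$$
All these SNRs eventually lie in a fixed compact interval $\mathcal I\subset(0,\infty)$.

**Remark 1.** The nested constraint (2) is the one used in [7], [8]. It requires each user's prefix to be admissible in that user's own single-user problem. It is stronger than the total power constraint in [1], and our converse depends on it.

### B. Preliminaries

**Definition 1.** The *reserve* of a codeword at time $k$ is $R_k=k-\|x^k\|^2$. A *composite shell code* is a code with $R_{n_j}=0$ for all $j$ and all codewords.

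Let $G_s$ be the i.i.d. $\mathcal N(0,1+s)$ law. Let $\imath(x^k;y^k)$ be the log-density of the channel output given $x^k$, relative to $G_s$. The first lemma shows that a reserve $R_k$ costs $rR_k/2$ nats.

**Lemma 1.** Let $K=O(n^{1/3})$ and fix $A>0$. Uniformly over matched $(k,s)$ with $n_0\le k\le n$, inputs with $R_k\ge0$, and $|b|\le AK$,
$$\Pr\big[\imath(x^k;Y^k)\le B+b\big]\ \ge\ \epsilon+\frac{\varphi(Q^{-1}(\epsilon))}{\sqrt{k\mathsf V(s)}}\Big(b+\frac r2\min\{R_k,AK\}+o(K)\Big).$$
Equality holds if $R_k\le AK$.

For an output block of length $m$, define the energy statistic
$$T=\frac{m-\|Y^m\|^2/(1+s)}{\sqrt{2m}} .\tag{3}$$

**Lemma 2.** Let the input block have energy $m-\sqrt{2m}\,v$. As $m\to\infty$, the following hold uniformly for $s\in\mathcal I$ and bounded $v$.

1. The law of $T$ depends on the input only through its energy. Its density converges uniformly to that of $\mathcal N(rv,1-r^2)$. Under $G_s$, its density converges uniformly to $\varphi$.
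2. If the input is uniform on its sphere, the output density relative to $G_s$ is the ratio of these two densities of $T$. This ratio is bounded by a constant.

Lemma 2 leads to the following limiting objects.

**Definition 2.** A *reserve process* is a stationary nonnegative sequence $S=(S_i)_{i\in\mathbb Z}$. Its *size* is
$$\mu(S)=\mathbb E S_0\ \text{ (average criterion)},\qquad \mu(S)=\operatorname{ess\,sup}S_0\ \text{ (maximal criterion)}.$$
With independent standard normal $Z_i$, put
$$T_i=r(S_i-S_{i-1})+\sqrt{1-r^2}\,Z_i,\qquad H(S,s)=\lim_{N\to\infty}\frac1N D(P_{T^N}\|\gamma_N).\tag{4}$$

By superadditivity, the limit exists and equals the supremum over $N$. The zero process has $H(0,s)=d(s)$.

**Lemma 3.** Let $\sigma^2=\mathbb E(S_1-S_0)^2$ and $y=1-r^2+r^2\sigma^2$. Then
$$\tfrac12(y-1-\log y)\le H(S,s)\le d(s)+\tfrac12r^2\sigma^2 .$$
If $\sigma^2<\infty$, then $H(S,\cdot)$ is Lipschitz on $\mathcal I$, with a constant depending only on $\mathcal I$ and an upper bound on $\sigma^2$.

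Appendix I proves the three lemmas.

## III. Main Results

### A. Few Deadlines

**Theorem 1.** If $K/\log n\to\infty$ and $K=o(n^{1/3})$, then under either criterion
$$\frac{\Delta}{K}\ \longrightarrow\ \Psi(0):=\max_{0\le u\le1}\ u\,d(s(u)).$$
Composite shell codes attain this limit.

In this regime the users force the reserve at their deadlines to be much smaller than $\sqrt m$. The output block energies then fluctuate less than they do under $G_s$. User $j$ loses $d(s_j)$ on each of its $j$ blocks.

### B. The Transition

A *schedule* assigns a reserve process $S^u$ to each $u\in[0,1]$, and is constant on each of finitely many intervals of positive length. For $\kappa>0$, put $\theta=(2\kappa^3)^{-1/2}$ and
$$\Psi(\kappa)=\inf_{\text{schedules}}\ \sup_{0\le u\le1}\Big\{\theta\,r(s(u))\,\mu(S^u)+\int_0^uH\big(S^t,s(u)\big)\,dt\Big\}.\tag{5}$$
We call the supremum the *value* of the schedule. The first term charges user $u$ for energy still unspent at its deadline. The second charges it for the output relative entropy accumulated so far.

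**Theorem 2.** If $K/w^{1/3}\to\kappa\in(0,\infty)$, then under either criterion
$$\Delta/K\to\Psi(\kappa),\qquad 0<\Psi(\kappa)<\Psi(0).$$
Every composite shell code has $B-\log M\ge(\Psi(0)-o(1))K$, so such codes are strictly suboptimal.

The converse and achievability parts of Theorems 1 and 2 are in Appendices II and III. The strict inequalities are proved in Appendix V.

### C. Saturation

Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Put
$$L_\infty=\frac{\alpha}{9^{1/3}}\ \text{ (average criterion)},\qquad L_\infty=\Big(\frac{3\pi^2}{4}\Big)^{1/3}\ \text{ (maximal criterion)}.$$

**Theorem 3.** If $K/w^{1/3}\to\infty$, then under either criterion
$$\frac{\Delta}{w^{1/3}}\ \longrightarrow\ L:=\sup_{\kappa>0}\kappa\Psi(\kappa)=\lim_{\kappa\to\infty}\kappa\Psi(\kappa).\tag{6}$$
The constant $L$ does not depend on $\epsilon$, and it satisfies
$$0<L\le L_\infty\Big(\int_0^1r(s(u))^2\,du\Big)^{1/3},\qquad \lim_{s_*\to\infty}L=L_\infty .\tag{7}$$

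Appendix IV proves (6), and Appendix V proves (7).

For $m=1$, every prefix of length between $n_0$ and $n$ must meet the power constraint and be decodable at its matched SNR. Theorem 3 then reads
$$\log M^*=n\mathsf C(s_*)-\sqrt{n\mathsf V(s_*)}\,Q^{-1}(\epsilon)-L\,(n-n_0)^{1/3}+o(n^{1/3}).$$
The exponent has a simple explanation. A reserve of height $h$ costs order $h$ nats at a deadline, while confining it to that height for $w$ symbols costs order $w/h^2$. The two costs balance at $h\asymp w^{1/3}$.

**Remark 2.** For one user, the two error criteria give message lengths that differ by $O(\log n)$ [2]. By (7), in the saturated regime they differ by order $n^{1/3}$ whenever $s_*$ is large enough.

## IV. Numerical Results

We evaluate the closed-form constants. These are leading asymptotic terms and are not bounds at a given blocklength.

By Lemma 2, an analysis based on a uniform bound on the density ratio must charge at least $-\frac12\log(1-r^2)$ per shell in the limit. The table compares this with the true cost (1), in nats.

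| SNR | 0 dB | 10 dB | 20 dB | 30 dB |
|---|---|---|---|---|
| True cost $d(s)$ | 0.019 | 0.462 | 1.473 | 2.609 |
| $-\frac12\log(1-r^2)$ | 0.144 | 0.876 | 1.963 | 3.108 |

The user that determines $\Psi(0)$ need not be the last one, since earlier users pay more per block. For $a=1/4$ and $s_*=10$, the function $u\,d(s(u))$ equals $0.462$ at $u=1$ and $0.549$ at $u=1/2$.

## V. Conclusion

We found the leading term of the ED penalty for matched users with equally spaced deadlines and nested power constraints, in each of the three regimes with $K\gg\log n$. The penalty grows linearly in $K$ and then saturates at order $n^{1/3}$. At finite SNR, the saturation constant is characterized by (5) and (6), but we have no closed form for it. The range $K=O(\log n)$, private messages, and a joint error constraint are not treated here.

## Appendix I: Proofs of Lemmas 1–3

*Lemma 1.* We have
$$\imath(x^k;Y^k)=k\mathsf C(s)+\frac{s\|x^k\|^2+2\sqrt s\,\langle x^k,Z^k\rangle-s\|Z^k\|^2}{2(1+s)} .$$
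By rotation, we may take all coordinates of $x^k$ equal. The summands are then i.i.d., with bounded third moments and variance at least $r^2/2$. By the Berry–Esseen theorem, the probability is $\Phi(z)+O(n^{-1/2})$, where
$$z=\frac{-\sqrt{k\mathsf V(s)}\,Q^{-1}(\epsilon)+b+rR_k/2}{\sqrt{k\mathsf V(s)-sR_k/(1+s)^2}} .$$
For $R_k\le AK$, Taylor expansion gives the stated equality, with error $O(n^{-1/2}+K^2/n)=o(K/\sqrt n)$. The numerator is at least $-O(\sqrt n)$ and the squared denominator is at least $cn$. Hence $z$ increases with $R_k\in[0,k]$ for large $n$, which gives the inequality. ∎

*Lemma 2.* The variable $\|Y^m\|^2$ is noncentral $\chi^2_m$, with noncentrality $s$ times the input energy. So $T$ has mean $rv$ and variance $1-r^2+o(1)$, and it is asymptotically normal. The characteristic function of $\|Y^m\|^2$ has modulus at most $(1+4t^2)^{-m/4}$. Fourier inversion and dominated convergence therefore give uniform convergence of the densities. The same argument applies under $G_s$.

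In part 2 both output laws are spherically symmetric, which identifies their ratio. To bound it, take $X\sim\gamma_m$ and $E=\|X\|^2$. By Bayes' rule, the ratio at input energy $e$ is $f_{E|Y}(e|y)/f_E(e)$. Given $Y$, the variable $(1+s)E$ is a $\chi^2_{m-1}$ variable plus an independent term, so the numerator is $O(m^{-1/2})$. The denominator is at least $cm^{-1/2}$ for bounded $v$. ∎

*Lemma 3.* The lower bound follows from $H\ge D(P_{T_1}\|\gamma_1)$, from $\mathbb ET_1^2=y$, and from the Gaussian maximum-entropy property. It is read as $H=\infty$ when $\sigma^2=\infty$. For finite $\sigma^2$,
$$D(P_{T^N}\|\gamma_N)=N\big(d(s)+\tfrac12r^2\sigma^2\big)-I(S;T^N),$$
which gives the upper bound. The mutual information is that of a Gaussian channel with SNR $\rho=r^2/(1-r^2)$. Its derivative in $\rho$ is half the minimum mean-square error [15], which lies in $[0,N/(2\rho)]$. This proves the Lipschitz property. ∎

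## Appendix II: Converse for Theorems 1 and 2

Let $K/w^{1/3}\to\kappa\in[0,\infty)$. Then $\theta_n:=\sqrt{m/2}/K\to\theta$, with $\theta=\infty$ if $\kappa=0$. For the transmitted codeword put
$$S_j=R_{n_j}/\sqrt{2m},\qquad\text{so that}\qquad R_{n_j}/2=\theta_nKS_j .$$
Suppose that codes with $\log M\ge B-\ell K$ exist along a subsequence, for a fixed $\ell$. We show that $\ell\ge\Psi(\kappa)$.

Split $[0,1]$ into $\nu$ equal intervals $I_1,\dots,I_\nu$. Say that user $j$ belongs to $I_q$ if $j/K\in I_q$.

Under the maximal criterion, we first pass to a subcode. For each $q$, classify the codewords by an index $j_q$ that maximizes $R_{n_j}$ among the users of $I_q$, and by the integer part of that maximum. There are at most $(n+1)^{2\nu}$ classes. The largest class still meets the error constraint, and passing to it costs $O(\log n)=o(K)$ nats.

**Step 1: an inequality for each user.** Let $\Lambda$ be a function of user $j$'s output with $\mathbb E_{G_{s_j}}e^\Lambda\le1$. Since the decoding sets are disjoint,
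$$\Pr\big[\text{correct decoding},\ \imath-\Lambda\le\log(M/n)\big]\le1/n .$$
Thus $\epsilon\ge\Pr[\imath\le\log M-\log n+\Lambda]-1/n$.

Suppose that $\Lambda$ is a sum of at most $K$ uniformly bounded functions of disjoint groups of outputs. Given the codeword, Hoeffding's inequality yields $\Lambda\ge\mathbb E[\Lambda\,|\,x^n]-c\sqrt{K\log n}$ with probability at least $1-1/n$. Apply Lemma 1 to each codeword and average. For every large fixed $A$, uniformly in $j$,
$$\frac{r(s_j)}2\,\mathbb E\min\{R_{n_j},AK\}+\mathbb E\Lambda\le\ell K+o(K).\tag{8}$$

**Step 2: limiting processes.** With $\Lambda=0$, (8) shows that the variables $R_{n_j}/K$ are asymptotically tight, uniformly in $j$. The same then holds for the $S_j$. If $\theta=\infty$, the $S_j$ tend to zero in probability.

Let $J_q$ be uniform on the users of $I_q$, and set $S_j=0$ outside $0\le j\le K$. Along a further subsequence, the finite-dimensional laws of $(S_{J_q+i})_{i\in\mathbb Z}$ converge for every $q$. A unit shift changes these laws by $O(\nu/K)$ in total variation. Each limit $S^{(q)}$ is therefore a reserve process. All the limits are zero if $\kappa=0$, or if the codes are composite shell codes.

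**Step 3: choice of $\Lambda$.** Take any sequence of users $j$ in $I_q$ with $j/K\to u$. Fix $N$. For each $p<q$, fix a bounded continuous $f_p$ on $\mathbb R^N$ with $\mathbb E_{\gamma_N}e^{f_p}<1$.

Tile the blocks between the deadlines in $I_p$ by groups of $N$ consecutive blocks, discarding incomplete groups. Apply $f_p$ to the statistics (3) of each group. Let $\Lambda$ be the sum over all groups and all $p<q$. By Lemma 2, $\mathbb E_{G_{s_j}}e^\Lambda\le1$ for large $n$.

Inequality (8) holds for each of the $N$ shifts of the tiling, and hence for their average. By Lemma 2 and Step 2, the average of $\mathbb E\Lambda/K$ tends to
$$\frac1{\nu N}\sum_{p<q}\mathbb Ef_p(T^N),$$
where the $p$th term uses (4) with the process $S^{(p)}$ and the SNR $s(u)$. By the Donsker–Varadhan formula, the supremum of $\mathbb Ef_p(T^N)$ over $f_p$ is $D(P_{T^N}\|\gamma_N)$. Taking these suprema and letting $N\to\infty$ gives
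$$\limsup_n\frac{r(s_j)}2\,\mathbb E\min\{R_{n_j}/K,A\}+F_q(u)\le\ell,\qquad F_q(u):=\frac1\nu\sum_{p<q}H\big(S^{(p)},s(u)\big).\tag{9}$$

The sequence of users was arbitrary. So (9), with $F_q(u)$ replaced by its infimum over the closure $\bar I_q$, holds uniformly over the users of $I_q$. Under the average criterion, we average over these users, pass to the limit, and let $A\to\infty$. Under the maximal criterion, we take $j=j_q$, whose reserve bounds all reserves in $I_q$ of all codewords to within one. In both cases,
$$\theta\,\mu(S^{(q)})\min_{\bar I_q}r(s(u))+\inf_{\bar I_q}F_q(u)\le\ell .\tag{10}$$
The first term is omitted when $\theta=\infty$.

**Step 4: a schedule.** By Lemma 3, there is a constant $\sigma_0^2$ such that $\sigma^2>\sigma_0^2$ implies $H(S,s)\ge d(s)$ on $\mathcal I$. Replace every such $S^{(q)}$ by the zero process. This preserves (10).

The functions $H(S^{(q)},\cdot)$ are now bounded and Lipschitz, uniformly in $q$ and $\nu$. By (10), the schedule that uses $S^{(q)}$ on $I_q$ has value at most $\ell+c/\nu$, with $c$ independent of $\nu$. Letting $\nu\to\infty$ gives $\ell\ge\Psi(\kappa)$. If all the $S^{(q)}$ vanish, this schedule has value $\Psi(0)$. That proves the converse for $\kappa=0$ and the claim about composite shell codes. ∎

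## Appendix III: Achievability for Theorems 1 and 2

Fix $\eta>0$ and a schedule of finite value $\psi$. For $\kappa=0$, take the zero schedule. Put $F(u)=\int_0^uH(S^t,s(u))\,dt$. By Lemma 3, each process in the schedule has $\sigma^2<\infty$, and $F$ is continuous.

**Step 1: finite patterns.** We claim that for large $N$, each process $S$ in the schedule admits a bounded nonnegative random vector $(S'_0,\dots,S'_N)$ such that $S'_0=S'_N=0$ and
$$\frac1N\sum_i\mathbb ES'_i\le\mathbb ES_0+\eta,\qquad S'_i\le\operatorname{ess\,sup}S_0,\qquad D(P_{T'^N}\|\gamma_N)\le N\big(H(S,s)+\eta\big)\tag{11}$$
for all $s\in\mathcal I$. Here $T'$ is formed from $S'$ as in (4).

To construct it, condition $(S_1,\dots,S_{N-1})$ on the event
$$\mathcal E=\{S_1\le A,\ S_{N-1}\le A,\ \max_{0<i<N}S_i\le A'\}.$$
Choose $A$ independently of $N$, and then $A'$, so that $\Pr(\mathcal E)\ge1-\eta'$. Conditioning increases the means by a factor of at most $1/(1-\eta')$.

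Revealing the indicator of $\mathcal E$ increases the average relative entropy by at most $\log2$. Hence $T'_2,\dots,T'_{N-1}$ contribute at most $(NH+\log2)/(1-\eta')$. By the chain rule and convexity, each of $T'_1$ and $T'_N$ adds at most $d(s)+A^2/2$. Taking $\eta'$ small and then $N$ large proves (11).

**Step 2: the ensemble.** Each codeword is generated independently as follows.

1. Draw a phase $J$ uniformly from $\{0,\dots,N-1\}$.
2. Consider the groups of users $\{J+gN,\dots,J+(g+1)N\}$. To each group contained in one interval of the schedule, assign an independent copy of that interval's pattern. Put $S_j=0$ elsewhere.
3. Draw the first $n_0$ symbols uniformly from the sphere of energy $n_0$. Draw block $j$ uniformly from the sphere of energy $m-\sqrt{2m}(S_j-S_{j-1})$, with independent directions.

Then $R_{n_j}=\sqrt{2m}\,S_j$ is nonnegative and $O(K)$. The zero schedule gives a composite shell code. Under the average criterion, the random phase and (11) give $\mathbb ES_j\le\mu(S^{j/K})+\eta$. Under the maximal criterion, $S_j\le\mu(S^{j/K})$ almost surely.

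Let $\Lambda_j(y;J)$ be the log-density of user $j$'s output given $J$, relative to $G_{s_j}$. Given $J$, it is a sum of independent terms. By Lemma 2, the initial block, the boundedly many unassigned blocks, and an incomplete last group together contribute at most a constant.

The term of each complete group is bounded above. By Lemma 2, it converges in law to the log-likelihood ratio of $T'^N$ against $\gamma_N$, uniformly in $s$. A log-likelihood ratio is below $-y$ with probability at most $e^{-y}$. After truncation from below at a large negative constant, each such term is therefore bounded and has mean at most $N(H+2\eta)$ for large $n$. Hoeffding's inequality gives
$$\Pr[\Lambda_j>b_j]\le e^{-cK}=o(n^{-3}),\qquad b_j:=K\big(F(j/K)+3\eta\big).\tag{12}$$

**Step 3: decoding.** Let $M=\lfloor e^{B-\ell K}\rfloor$ with $\ell>\psi+(3+\theta)\eta$. For $\kappa=0$, take $\ell>\psi+3\eta$. User $j$ accepts a codeword $x$ with phase $J$ if
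$$\imath(x^{n_j};y)>\log M+b_j+3\log n\qquad\text{and}\qquad\Lambda_j(y;J)\le b_j .\tag{13}$$
It outputs the accepted message if exactly one is accepted.

For a codeword independent of $y$, we have $\mathbb E[e^{\imath}\,|\,J]=e^{\Lambda_j(y;J)}$. By Markov's inequality and the union bound, some wrong codeword is accepted with probability at most $n^{-3}$.

By Lemma 1 and the choice of $\ell$, the true codeword fails the first test with probability at most $\epsilon-cK/\sqrt n$. This holds on ensemble average under the average criterion, and for every codeword under the maximal criterion. Failure of the second test is bounded by (12).

**Step 4: one codebook for all users.** Summed over users, the probabilities of false acceptance and of failing the second test have expectation $O(n^{-2})$.

Under the average criterion, this sum is at most $1/n$ for all but a vanishing fraction of codebooks. Each user's first-test failure probability is an average of $M$ i.i.d. variables in $[0,1]$. Since $M$ is exponentially large, all these averages are within $n^{-1/2}$ of their means with probability tending to one.

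Under the maximal criterion, there is a codebook in which half of the codewords have the above sum $O(n^{-2})$. We keep those codewords.

In both cases $\limsup\Delta/K\le\ell$. Letting $\eta\to0$ and optimizing the schedule completes the proof. ∎

## Appendix IV: Proof of (6)

**Converse.** Fix $\kappa>0$ and keep only every $\lceil K/(\kappa w^{1/3})\rceil$-th user. This leaves $(\kappa+o(1))w^{1/3}$ equally spaced matched users, spanning $w-o(w)$ symbols, with the same limiting profile $s(u)$. Appendix II applies to them. Hence
$$\liminf\Delta/w^{1/3}\ge\sup_\kappa\kappa\Psi(\kappa).$$

**Achievability.** We serve a matched user at every time in $[n_0,n]$. Fix a large $\kappa$ and put $\xi=\kappa^{-1/4}$. Run the construction of Appendix III on an auxiliary grid with spacing $m'=\lceil w^{2/3}/\kappa\rceil$ and $K'=\lfloor w/m'\rfloor$ blocks. Append one block of energy $m'$ and truncate the codeword at time $n$. We make two changes.

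First, the initial block has energy $n_0-2\xi w^{1/3}$. Second, the direction $U$ of every later block, a unit vector in $\mathbb R^{m'}$, is conditioned on
$$\mathcal F=\Big\{\max_{i\le m'}\Big|\sum_{l\le i}\Big(U_l^2-\frac1{m'}\Big)\Big|\le\frac{\xi w^{1/3}}{m'}\Big\}.$$
By Donsker's theorem, these partial sums, multiplied by $\sqrt{m'/2}$, converge to a Brownian bridge. The absolute maximum of a bridge exceeds $y$ with probability at most $2e^{-2y^2}$. Thus $\Pr(\mathcal F)\ge1-3e^{-\xi^2\kappa}$ for large $n$.

Each later block has energy $m'(1+o(1))$. So at every time in $[n_0,n]$ the reserve is nonnegative, and it exceeds the linear interpolation of $\sqrt{2m'}\,S_j$ by at most $4\xi w^{1/3}$. By Lemma 1, this excess costs at most $(2\xi+o(1))w^{1/3}$ nats.

Each user applies (13), with $\Lambda$ computed for the unconditioned ensemble and $b_j$ taken at the preceding grid point. An incomplete group still contributes at most a constant, since marginalization preserves a bound on a density ratio. The terms of complete groups depend only on output block energies, whose law is unaffected by conditioning the directions. Therefore (12) remains valid.

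Conditioning increases the false-acceptance bound by a factor of at most $\Pr(\mathcal F)^{-(K'+1)}$. We cancel this factor by raising the first threshold in (13), at a cost of at most $(6\kappa e^{-\sqrt\kappa}+o(1))w^{1/3}$ nats. Steps 3 and 4 of Appendix III now give
$$\limsup\Delta/w^{1/3}\le\kappa\Psi(\kappa)+2\kappa^{-1/4}+6\kappa e^{-\sqrt\kappa}.$$
Taking the lower limit as $\kappa\to\infty$ and comparing with the converse proves (6). ∎

## Appendix V: Bounds on the Constants

### A. Proof that $0<\Psi(\kappa)<\Psi(0)$

We use $H\ge D(P_{T_1}\|\gamma_1)$ and the lower semicontinuity of relative entropy. They give a $\mu_1>0$ such that $\mathbb ES_0\le\mu_1$ implies $H(S,s)\ge d(s)/2$ on $\mathcal I$. Hence
$$\Psi(\kappa)\ge\min\{\theta r(s_*)\mu_1,\ \Psi(0)/2\}>0 .$$
In particular, $L>0$.

Next choose $u_0>0$ with $u\,d(s(u))\le\Psi(0)/2$ on $[0,u_0]$, and $A>0$ with $\theta A<\Psi(0)/2$. Let $S$ vanish at the indices of a uniformly chosen parity. At the other indices, let it independently equal $A$ with probability $p$ and $0$ otherwise.

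Given the parity, the output pairs are i.i.d. with law $P_p=(1-p)P_0+pP_1$. Here $P_0=\mathcal N(0,(1-r^2)I_2)$, and $P_1$ is its shift by $(rA,-rA)$. By convexity,
$$2H(S,s)\le D(P_p\|P_0)+\mathbb E_{P_p}\log\frac{dP_0}{d\gamma_2}\le p^2\chi^2(P_1\|P_0)+2d(s)-\frac{p\,r^4A^2}{1-r^2}.$$
For small $p$, this is below $2d(s)$ by a margin uniform on $\mathcal I$. The schedule using $S$ on $[0,u_0]$ and zero afterwards therefore has value less than $\Psi(0)$. ∎

### B. The Upper Bound in (7)

Put $c_*=2\alpha^3/27$ under the average criterion and $c_*=\pi^2/2$ under the maximal criterion. Then $L_\infty^3=3c_*/2$. We claim that for every $\mu>0$ there is a reserve process of size $\mu$ with
$$H(S,s)\le c_*/\mu^2\qquad\text{for all }s.\tag{14}$$

For the average criterion, consider the operator $\mathcal H_\beta=-\frac12\partial_y^2+\beta y$ on $(0,\infty)$, with a Dirichlet condition at zero. Its lowest eigenvalue is $e(\beta)=\alpha(\beta^2/2)^{1/3}$, with normalized eigenfunction $g(y)\propto\mathrm{Ai}((2\beta)^{1/3}y-\alpha)$.

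The associated diffusion [13] is stationary with density $g^2$. Relative to Brownian motion with the same initial law, its path density on $[0,N]$ is
$$\frac{g(S_N)}{g(S_0)}\exp\Big(Ne(\beta)-\beta\int_0^NS_t\,dt\Big)\mathbb 1\{S>0\}.$$
Its mean is $\mu=e'(\beta)=2e(\beta)/(3\beta)$. Its relative entropy per unit time is therefore $e(\beta)-\beta\mu=c_*/\mu^2$. Sample it at integer times. Brownian increments in (4) produce exactly $\gamma_N$, so data processing gives (14).

For the maximal criterion, use the same construction on $(0,\mu)$ with $\beta=0$. The eigenfunction is $g(y)\propto\sin(\pi y/\mu)$ and the eigenvalue is $\pi^2/(2\mu^2)$.

Now fix $\eta>0$ and set
$$y(u)=\Big(\eta+3c_*\theta^2\int_u^1r(s(t))^2dt\Big)^{1/3},\qquad\mu(u)=\frac{y(u)}{\theta\,r(s(u))}.$$
Then $y'=-c_*/\mu^2$, so
$$\theta\,r(s(u))\mu(u)+\int_0^u\frac{c_*}{\mu(t)^2}\,dt=y(0)\qquad\text{for all }u.$$
Approximate $\mu(\cdot)$ uniformly by step functions, apply (14), and let $\eta\to0$. Since $\kappa^3\theta^2=1/2$, this yields $\kappa\Psi(\kappa)\le L_\infty\big(\int_0^1r(s(u))^2du\big)^{1/3}$ for every $\kappa$. ∎

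### C. The High-SNR Limit in (7)

We first show that for every $\eta>0$ there are $s_0$ and $\mu_0>0$ such that every reserve process satisfies
$$H(S,s)\ge\frac{(1-\eta)c_*}{(\mu(S)+\mu_0)^2}\qquad\text{for }s\ge s_0 .\tag{15}$$
We may assume that $\mu(S)$ is finite. Put $\mu=\mu(S)+\mu_0$ and fix a small $\eta'>0$.

Interpolate the partial sums of $T^N$ linearly, and add an independent Brownian bridge on each unit interval. Call the resulting path $\omega$. Under $\gamma_N$, it is a Brownian motion $W$ on $[0,N]$. Under (4),
$$\omega=r(\bar S-S_0)+\zeta,$$
where $\bar S$ is the linear interpolation of $S$. The path $\zeta$ is $\sqrt{1-r^2}$ times an interpolated Gaussian walk, plus the bridges. Writing $\operatorname{osc}$ for maximum minus minimum,
$$\mathbb E\operatorname{osc}\zeta\le2\sqrt{(1-r^2)N}+c\sqrt{\log(2N)} .$$
Take $N=\lceil\tau\mu^2\rceil$. For any fixed $\tau$, large enough $s_0$ and $\mu_0$ ensure that
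$$\mathbb E\operatorname{osc}\zeta\le\eta'^2\mu.\tag{16}$$

*Maximal criterion.* By (16), the event $\{\operatorname{osc}\omega\le(1+\eta')\mu\}$ has probability at least $1-\eta'$. For Brownian motion on $[0,N]$, we have $-\log\Pr[\operatorname{osc}W\le b]\sim\pi^2N/(2b^2)$ as $N/b^2\to\infty$ [16]. For large $\tau$, data processing therefore gives
$$NH(S,s)\ge\frac{(1-\eta')^2\pi^2N}{2(1+\eta')^2\mu^2}-\log2 .$$
Taking $\eta'$ small and $\tau$ large proves (15).

*Average criterion.* Let $\mathcal A_N(\omega)=\int_0^N(\omega_t-\min\omega)\,dt$. This functional is subadditive, so (16) gives $\mathbb E\mathcal A_N(\omega)\le(1+\eta')N\mu$.

Integrating over the starting height and applying the Feynman–Kac formula, we obtain for $t\ge2$
$$\mathbb Ee^{-\mathcal A_t(W)}=t\,\langle1,e^{-t\mathcal H_1}1\rangle\le t\,e^{-(t-2)e(1)}\,\|e^{-\mathcal H_1}1\|_2^2 .$$
The norm is finite because $(e^{-\mathcal H_1}1)(y)\le e^{-y+1/6}$. By Brownian scaling,
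$$-\log\mathbb Ee^{-\beta\mathcal A_N(W)}\ge(1-\eta')Ne(\beta)$$
once $N\beta^{2/3}$ is large.

Choose $\beta$ with $e'(\beta)=\mu$. Then $N\beta^{2/3}$ is at least a fixed multiple of $\tau$, while $e(\beta)=3c_*/\mu^2$ and $\beta\mu=2c_*/\mu^2$. For large $\tau$, the Donsker–Varadhan inequality gives
$$H(S,s)\ge(1-\eta')e(\beta)-(1+\eta')\beta\mu=(1-5\eta')\,c_*/\mu^2 .$$
This proves (15).

Finally, let $s_*\ge s_0$, $r_*=r(s_*)$ and $c'=(1-\eta)c_*$. For a schedule of finite value $\psi$, define
$$y(u)=\psi+\theta r_*\mu_0-\int_0^u\frac{c'\,dt}{(\mu(S^t)+\mu_0)^2}.$$
Since $s(u)\ge s_*$, (5) and (15) imply $y(u)\ge\theta r_*(\mu(S^u)+\mu_0)>0$. Hence $(y^3)'\le-3c'\theta^2r_*^2$ almost everywhere, and so $y(0)^3\ge3c'\theta^2r_*^2$. Consequently,
$$\kappa\Psi(\kappa)\ge(1-\eta)^{1/3}r_*^{2/3}L_\infty-\kappa\theta\mu_0 .$$
As $\kappa\to\infty$ we have $\kappa\theta\to0$, so $L\ge(1-\eta)^{1/3}r_*^{2/3}L_\infty$. Letting $s_*\to\infty$ and then $\eta\to0$, and using part B, proves $L\to L_\infty$. ∎
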